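# The Provable Cost of Reward Annotation in Offline Data Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to use reward-free transitions in offline reinforcement learning (RL) is to annotate them with estimated rewards and pass the pooled data to a pessimistic offline algorithm. For $d$-dimensional linear MDPs with pessimistic value iteration (PEVI) as the backbone, Hu et al. (2023) state that the error due to unknown rewards is $\tilde O(Hd/\sqrt{n_0})$. Here $H$ is the effective horizon and $n_0$ is the number of labels times their coverage coefficient. We show that the best error achievable by any annotation rule is $\tilde\Theta(Hd^{3/2}/\sqrt{n_0})$. The lower bound allows arbitrary labels, known dynamics and arbitrarily many unlabeled samples. The stated guarantee therefore fails, and no better reward estimator can restore it. The matching upper bound annotates with an average of centroids of sets of nearly pessimistic rewards. When unlabeled data are abundant, annotation needs about $d^2$ times as many labels as an unrestricted learner.

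## 1 Introduction

Reward labels are often much more expensive than transitions. Unsupervised data sharing responds with a modular design: fill in the missing rewards, then run an existing offline algorithm on all the data. The filled-in values may be zeros (Yu et al., 2022), predictions, or pessimistic predictions.

Hu et al. (2023) analyze this design in linear MDPs. Their algorithm, Provable Data Sharing (PDS), annotates with the reward parameter of lowest estimated value in a confidence set and then runs PEVI (Jin et al., 2021). Let $n_0$ and $n_1$ be the sizes of the labeled and unlabeled datasets, each multiplied by its coverage coefficient. Their Theorem 4.3 states that, with high probability and at every state,

$$
\mathrm{SubOpt}(\hat\pi;s)\le \tilde O\Big(H^2\sqrt{\tfrac{d^3}{n_0+n_1}}\Big)+\tilde O\Big(\tfrac{Hd}{\sqrt{n_0}}\Big). \tag{1}
$$

The first term vanishes as unlabeled data accumulate. The second, which we call the *reward term*, remains. This raises the question:

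> *How small can the reward term be made by choosing the annotations well?*

We answer it up to logarithmic factors.

| Method | Reward term | Reference |
|---|---|---|
| PDS, as stated | $\tilde O(Hd/\sqrt{n_0})$ | Hu et al. (2023) |
| **Any annotation rule, then PEVI** | $\Omega(Hd^{3/2}/\sqrt{n_0})$ | Theorem 4.2 |
| **Centroid annotation, then PEVI** | $\tilde O(Hd^{3/2}/\sqrt{n_0})$ | Theorem 4.3 |
| Reward penalty added inside PEVI | $\tilde O(Hd/\sqrt{n_0})$ | Proposition 4.5 |
| Unrestricted learner, known dynamics | $\tilde O(H\sqrt{d/n_0})$ | Proposition 4.6(a) |

The obstruction is that PEVI regresses the labels on the features. Whatever pessimism the annotator applies is reduced to one linear function, and a linear function cannot be pessimistic in opposite directions at once. The backbone's own penalty does not help, because unlabeled samples shrink it even where rewards are unknown.

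Our main contributions are the two bold rows. The last two rows use standard arguments, and we include them to show that the loss comes from annotation itself.

## 2 Related Work

**Offline Data Sharing.** Lai et al. (2025) carry the PDS design to kernel MDPs. Their explicit rates assume that the data cover all directions, a regime our lower bound does not address. Zhu et al. (2025) study pessimistic pseudo-labels beyond linear MDPs, and Zhang et al. (2026) build on the PEVI and PDS analysis when choosing which samples to label. MAHALO (Li et al., 2023) trains the reward adversarially together with the policy, so it is not an annotation method in our sense. We know of no earlier lower bound that covers all annotation rules.

**Limits of Pessimism.** Pessimism over whole policies (Zanette et al., 2021; Xie et al., 2021) can be sharper than pointwise penalties. The corresponding information-theoretic lower bounds (Zanette et al., 2021; Li et al., 2022) scale as $\sqrt{d/n_0}$ in our notation, a factor $d$ below ours. Failures of particular plug-in estimators are also known, for preference data (Zhu et al., 2023) and for online RL with outcome rewards (Chen et al., 2025). Our bound holds for every estimator that feeds the backbone.

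**Centers of Reward Sets.** Acting greedily for the centroid of a set of plausible rewards is an existing idea in contextual recommendation (Gollapudi et al., 2021) and inverse RL (Lazzati and Metelli, 2025). What is new here is the choice of sets, which turns single-policy coverage into a guarantee, and the proof that the resulting loss is necessary. Our lower bound borrows soft covering (Wyner, 1975) and barycentric spanners (Awerbuch and Kleinberg, 2004).

## 3 Preliminaries

### 3.1 Linear MDPs and Performance Metric

We consider discounted MDPs with finite state and action spaces of arbitrary size, and write $H=1/(1-\gamma)$. In a linear MDP (Jin et al., 2020), a known feature map $\phi$ into $\mathbb R^d$ satisfies

$$
P(s'\mid s,a)=\langle\phi(s,a),\mu(s')\rangle,\qquad r(s,a)=\langle\phi(s,a),\theta^\star\rangle\in[0,1].
$$

We assume $\|\phi\|\le1$, $\|\theta^\star\|\le\sqrt d$, and $\|\sum_{s'}f(s')\mu(s')\|\le\sqrt d$ whenever $|f|\le1$. Hu et al. normalize $\mu$ more strictly, and Appendix D treats their convention.

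Let $V^\pi_\theta$ be the value of $\pi$ under the reward $r_\theta=\langle\phi,\theta\rangle$. We drop the subscript when $\theta=\theta^\star$. Fix an optimal policy $\pi^*$, with value $V^*$, and set $\mathrm{SubOpt}(\pi;s)=V^*(s)-V^\pi(s)$.

### 3.2 The Backbone Algorithm

Given transitions $(s_\tau,a_\tau,s'_\tau)_{\tau\le N}$, put $\phi_\tau=\phi(s_\tau,a_\tau)$ and $\Lambda=I+\sum_\tau\phi_\tau\phi_\tau^\top$. With labels $y_\tau$ and a penalty $p(s,a)\ge0$, PEVI solves

$$
\hat w=\Lambda^{-1}\sum_\tau\phi_\tau\big(y_\tau+\gamma\hat V(s'_\tau)\big),\qquad
\hat Q=\langle\phi,\hat w\rangle-p,\qquad
\hat V(s)=\mathrm{clip}_{[0,H]}\max_a\hat Q(s,a).
$$

It returns a policy that is greedy for $\hat Q$. The standard penalty is $\Gamma=\beta\|\phi\|_{\Lambda^{-1}}$.

The induced map on $\hat w$ is continuous and bounded, so a solution exists by Brouwer's theorem. For the upper bounds we fix one solution for each input. The lower bound also applies to every intermediate iterate of value iteration.

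### 3.3 Data Sharing by Annotation

The dataset $\mathcal D_0$ has $N_0$ transitions with observed rewards in $[0,1]$. The dataset $\mathcal D_1$ has $N_1$ transitions without rewards, and $N=N_0+N_1$. Given the past and the current pair $(s,a)$, an observed reward has mean $r(s,a)$ and the next state has law $P(\cdot\mid s,a)$. Let

$$
\Sigma_s=(1-\gamma)\,\mathbb E_{\pi^*}\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\phi(s_t,a_t)^\top\,\Big|\,s_0=s\Big].
$$

We write $n_i$ for the largest number such that $\sum_{\tau\in\mathcal D_i}\phi_\tau\phi_\tau^\top\succeq n_i\Sigma_s$ for all $s$. This is $N_iC_i^\dagger$ in the notation of Hu et al. Since the constant function is linear in $\phi$, we have $n_i\le N_i$.

**Definition 3.1.** An *annotation algorithm* assigns a real label to every transition of $\mathcal D_0\cup\mathcal D_1$, chooses $\beta>0$, and returns a PEVI policy for the pooled data with penalty $\beta\|\phi\|_{\Lambda^{-1}}$. Its choices, including how ties are broken, may be randomized and may depend on all the data.

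The definition includes zero labeling, reward prediction with any model, and both annotation rules of PDS. Every such algorithm satisfies, for some $w\in\mathbb R^d$ and $\beta>0$,

$$
\operatorname{supp}\hat\pi(\cdot\mid s)\subseteq\arg\max_a\big\{\langle\phi(s,a),w\rangle-\beta\|\phi(s,a)\|_{\Lambda^{-1}}\big\}\quad\text{for all }s. \tag{2}
$$

Our lower bound uses only (2).

## 4 The Optimal Rate of Reward Annotation

Why is the most pessimistic parameter not enough? The proof of (1) uses the inequality $\hat V_{\theta^\star}\le V^{\hat\pi}$ (Hu et al., 2023, Appendix B). It holds for the policy that PEVI would compute from the true rewards, but $\hat\pi$ is computed from different rewards. A parameter can have a low optimal value while still overrating a bad action. We first describe a rule that controls this effect, and then show that no rule does substantially better.

### 4.1 Centroid Annotation

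Let $\Lambda_0=I+\sum_{\tau\in\mathcal D_0}\phi_\tau\phi_\tau^\top$, and let $\hat\theta$ be the ridge estimate of $\theta^\star$ from $\mathcal D_0$.

**Lemma 4.1** (Abbasi-Yadkori et al., 2011, Theorem 2). *Let $\alpha=\sqrt d+\sqrt{2\log(1/\delta)+d\log(1+N_0/d)}$. With probability at least $1-\delta$, $\theta^\star$ belongs to the compact convex set*

$$
\Theta=\{\theta:\ \|\theta-\hat\theta\|_{\Lambda_0}\le\alpha,\ \|\theta\|\le\sqrt d,\ 0\le r_\theta\le1\}.
$$

Coverage of $\pi^*$ implies that $\theta^\star$ nearly minimizes the optimal value over $\Theta$, at all states simultaneously. We therefore annotate with a central point of the set of near-minimizers. The right tolerance depends on the unknown coverage, so we average over tolerances.

> **Algorithm 1: Centroid Annotation**
>
> 1. For $\theta\in\Theta$ and $b\in\{1,3\}$, let $\hat V^b_\theta$ be the PEVI value on the pooled data with labels $r_\theta$ and penalty $b\Gamma$.
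> 2. Set $L(s)=\inf_{\theta\in\Theta}\hat V^3_\theta(s)$ and $T=\lceil\log_2N_0\rceil$.
> 3. For $i=0,\dots,T$, set $\rho_i=2^{-i}H$ and
> $$K_i=\overline{\mathrm{conv}}\{\theta\in\Theta:\hat V^1_\theta(s)\le L(s)+\rho_i\text{ for all }s\}.$$
> 4. For each nonempty $K_i$, let $g_i$ be its centroid within its affine hull. Set $\tilde\theta=\sum_i\lambda_ig_i$, where the weights $\lambda_i\propto1/\rho_i$ sum to one over these indices.
> 5. Return the PEVI policy with labels $r_{\tilde\theta}$ and penalty $3\Gamma$.

If $\Theta$ is empty, we use $\tilde\theta=0$. Otherwise $K_0=\Theta$ and $\tilde\theta\in\Theta$.

### 4.2 Theoretical Analysis

Our first theorem bounds the performance of every annotation rule.

**Theorem 4.2** (Lower Bound for Annotation). *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and $\gamma\in[0,1)$. Let $M\ge8$ be even, let $m\le d/5$ be a positive multiple of $M$, and let $n,R$ be positive integers.*

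*There is a finite family of linear MDPs with $M$ states, differing only in $\theta^\star$, together with fixed state-action pairs for $\mathcal D_0$ and $\mathcal D_1$, such that*

$$
Mn\le n_0\le2Mn,\qquad n_1\ge Rn_0,\qquad N_0\le2dMn,\qquad N_1=O(d^3RN_0).
$$

*For every annotation algorithm that returns a deterministic policy, some member of the family satisfies*

$$
\Pr\left[\max_s\mathrm{SubOpt}(\hat\pi;s)\ \ge\ \frac H{1500}\min\Big\{1,\ m\sqrt{\frac d{n_0}}\Big\}\right]\ \ge\ \frac M{5m}.
$$

*When $M=m$, this also holds for stochastic policies. The algorithm may know the family, and hence the dynamics.*

*Proof.* See Appendix A. ∎

Take $M=m=2\lfloor d/10\rfloor$, $n=d^2$ and $R$ large. Every annotation algorithm then loses at least $H/6000$ with probability at least $1/5$ on some member. In the same setting, (1) promises a loss of $\tilde O(H/\sqrt d)$ with probability $9/10$. Thus (1) is false for PDS and for every other annotation algorithm.

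**Theorem 4.3** (Performance Bound for Centroid Annotation). *Let $\zeta=\log(4dNH/\delta)$ and $\beta=c_1dH\sqrt\zeta$, where $c_1$ is a sufficiently large absolute constant. Suppose $n_0>0$, and put*

$$
\Delta_r=\frac{2\alpha H}{\sqrt{n_0}},\qquad \Delta_P=\beta H\sqrt{\frac d{n_0+n_1}}.
$$

*With probability at least $1-2\delta$, Algorithm 1 satisfies, for all $s$,*

$$
\mathrm{SubOpt}(\hat\pi;s)\le2(d+1)(T+1)\,(\Delta_r+4\Delta_P).
$$

*Proof.* See Appendix B. ∎

Algorithm 1 knows neither the dynamics nor the coverage coefficients. Together, the two theorems determine the rate.

**Corollary 4.4.** *Let $d\ge d_0$, $n_0\ge d^3$ and $n_1\ge d^2H^2n_0$. Over problems with at least these effective sample sizes, the minimax value of $\max_s\mathrm{SubOpt}$ for annotation algorithms at confidence $9/10$ is*

$$
\tilde\Theta\big(Hd^{3/2}/\sqrt{n_0}\big),
$$

*where logarithmic factors in $d,H,N$ are hidden.*

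*Proof.* The condition on $n_1$ gives $\Delta_P=\tilde O(\Delta_r)$, so Theorem 4.3 yields the upper bound. For the lower bound, apply Theorem 4.2 with $M=m=2\lfloor d/10\rfloor$, $n=\lceil n_0/M\rceil$ and $R=\lceil n_1/n_0\rceil$. ∎

**Can unlabeled data hurt even under the best annotation?** Yes. On the family used in Corollary 4.4, PEVI on $\mathcal D_0$ alone achieves $\tilde O(H^2d/\sqrt{n_0})$ (Appendix D). Sharing therefore increases the worst-case error on this family by a factor $\tilde\Omega(\sqrt d/H)$, whatever labels are used. Corollary 4.4 of Hu et al. instead predicts a limiting ratio of order $1/(H\sqrt d)$. At a fixed horizon, higher dimension can make sharing more harmful.

### 4.3 Changing the Backbone

The bound (1) becomes true if reward uncertainty is subtracted after the regression.

**Proposition 4.5.** *Choose any $\theta\in\Theta$ and run PEVI on the pooled data with labels $r_\theta$ and penalty $p=\Gamma+2\alpha\|\phi\|_{\Lambda_0^{-1}}$, with $\beta$ as in Theorem 4.3. With probability at least $1-2\delta$, for all $s$,*

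$$
\mathrm{SubOpt}(\hat\pi;s)\le2\,\mathbb E_{\pi^*}\Big[\sum_t\gamma^tp(s_t,a_t)\,\Big|\,s_0=s\Big]\le2\Delta_P+2\sqrt d\,\Delta_r .
$$

By contrast, giving a linear reward to an exact planner does not remove the cost. In that setting we can also identify its dependence on the confidence level.

**Proposition 4.6.** *Suppose the dynamics are known and there are at most $M$ states.*

*(a) An unrestricted learner can achieve $\max_s\mathrm{SubOpt}\le2\Delta_r$ with probability at least $1-\delta$.*

*(b) There is a randomized choice of $\tilde\theta$ such that, with probability at least $1-2\delta$, every optimal policy for $r_{\tilde\theta}$ satisfies*

$$
\max_s\mathrm{SubOpt}\le\min\{2(d+1)(T+1),\ M/\delta\}\cdot\Delta_r .
$$

Both propositions are proved in Appendix C. The proof of Theorem 4.2 also applies to an exact planner with a fixed unfavorable tie-breaking order (Appendix D). Choosing $m$ of order $\min\{d,M/\delta\}$ shows that the factor in (b) is optimal up to logarithms, for $M\ge8$, $\delta\le1/20$ and large $n_0$.

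## 5 Conclusion

With abundant unlabeled data, annotation followed by PEVI needs $n_0=\tilde\Theta(H^2d^3/\epsilon^2)$ to reach accuracy $\epsilon$. An unrestricted learner with known dynamics needs only $\tilde O(H^2d/\epsilon^2)$. Closing this gap requires passing reward uncertainty to the backbone in some form other than labels.

Our hard instances have exponentially many actions, and we do not claim that Algorithm 1 is computationally efficient. We have not determined whether the factor $d$ on the vanishing term $\Delta_P$ is necessary. The lower bound does not cover methods that discard or reweight samples, or nonlinear backbones.

## A Proof of Theorem 4.2

The reward hides a codeword that has one of $m$ colors. There are three kinds of actions:

- *Safe* actions are covered by the labels and lose little.
- *Traps* beat them when $w$ favors a codeword without favoring its color.
- *Gambles* beat them otherwise.

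The labels reveal almost nothing about the color, so the algorithm cannot tell which unsafe actions are harmful.

Throughout, set

$$
k=d-M-m-1\ge d/2,\qquad \varepsilon=\min\Big\{\frac1{8m},\ \sqrt{\frac k{256Mn}}\Big\}.
$$

### A.1 A Code with Hidden Colors

For $x\in\{\pm k^{-1/2}\}^k$, let $\mathbb P_x$ be the law of $2kMn$ independent Bernoulli variables. For each $i\in[k]$ and each sign, $Mn$ of them have mean $\frac12\pm\varepsilon x_i$.

**Lemma A.1.** *For $d\ge d_0$, there are disjoint nonempty sets $X_1,\dots,X_m\subset\{\pm k^{-1/2}\}^k$ and a law $\bar{\mathbb P}$ such that:*

1. *Distinct $x,x'\in X:=\bigcup_jX_j$ satisfy $\langle x,x'\rangle\le1/2$.*
2. *Each mixture $\mathbb P_j=|X_j|^{-1}\sum_{x\in X_j}\mathbb P_x$ satisfies $\mathrm{TV}(\mathbb P_j,\bar{\mathbb P})\le1/(20m)$.*

*Proof.* Let $B=\lfloor e^{k/16}/m\rfloor$. For large $d$ we have $B\ge e^{k/16}/(2m)$. Draw $B$ independent uniform vectors for each $X_j$.

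By Hoeffding's inequality, a given pair has inner product above $1/2$ with probability at most $e^{-k/8}$. There are fewer than $e^{k/8}/2$ pairs. So with probability greater than $1/2$, all the vectors are distinct and property 1 holds.

Let $f_x$ be the density of $\mathbb P_x$ relative to independent fair coins, and let $\|\cdot\|_2$ be the $L^2$ norm under fair coins. Then

$$
\|f_x\|_2^2=(1+4\varepsilon^2/k)^{2kMn}\le e^{8Mn\varepsilon^2}\le e^{k/32}.
$$

Let $\bar{\mathbb P}$ have density $\bar f$, the average of $f_x$ over the whole cube. The density $f_j$ of $\mathbb P_j$ averages $B$ independent terms with mean $\bar f$, so $\mathbb E\|f_j-\bar f\|_2^2\le e^{k/32}/B$. By Markov's inequality, with probability at least $1/2$,

$$
\sum_j\|f_j-\bar f\|_2^2\le2me^{k/32}/B\le4m^2e^{-k/32}.
$$

Some draw satisfies both events. For that draw,

$$
\mathrm{TV}(\mathbb P_j,\bar{\mathbb P})\le\tfrac12\|f_j-\bar f\|_2\le me^{-k/64},
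$$

which is at most $1/(20m)$ for large $d$. ∎

Let $Y=X\cup\{\pm e_1,\dots,\pm e_k\}$. Define the color $c(x)=j$ for $x\in X_j$, and $c(\pm e_i)=1$. Every $x^\star\in X$ and $x\in Y\setminus\{x^\star\}$ satisfy $\langle x,x^\star\rangle\le1/2$.

### A.2 The MDPs

The states are $1,\dots,M$. Partition $[m]$ into blocks $J_1,\dots,J_M$ of size $m/M$. Write a vector of $\mathbb R^d$ as

$$
w=(h,\ v,\ \sqrt m\,u,\ z)\in\mathbb R^M\times\mathbb R^k\times\mathbb R^m\times\mathbb R,
$$

and put $t=\sum_ju_j$ and $\ell_j=(3t+u_j)/4$. We define the features through

$$
\langle\phi(s,a),w\rangle=h_s/2+\varepsilon\,q_w(s,a),
$$

where the score $q_w$ is the following linear function of $w$.

| Action at state $s$ | Index range | Score $q_w(s,a)$ |
|---|---|---|
| $\mathrm{safe}(x)$ | $x\in Y$ | $\langle x,v\rangle+(-1)^sz$ |
| $\mathrm{trap}(x)$ | $x\in Y,\ c(x)\notin J_s$ | $\langle x,v\rangle+m\big(\langle x,v\rangle-\ell_{c(x)}\big)$ |
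| $\mathrm{gamble}(j,i)$ | $j\in J_s,\ i\in[m]$ | $t-\frac{m-1}{32}(u_j+7u_i)$ |

Traps and gambles are called *unsafe*. Repeating actions makes all the action sets the same size.

As functionals of $w$, each of $t$, $u_j$, $\ell_j$ and $\langle x,v\rangle$ has norm at most one. Each score therefore has norm at most $3m$, and $\|\phi\|\le\frac12+3m\varepsilon<1$.

Let $\mu(s')=2e_{s'}$, in the first block of coordinates. Then every state is absorbing, and $\|\sum_{s'}f(s')\mu(s')\|\le2\sqrt M\le\sqrt d$ for $|f|\le1$.

The family is indexed by $x^\star\in X$. With $j^\star=c(x^\star)$, set

$$
\theta^\star=(\mathbf 1,\ x^\star,\ \sqrt m\,e_{j^\star},\ 0).
$$

Then $\|\theta^\star\|^2=M+1+m\le d$. All true scores have absolute value at most $3m$, so $r\in[1/8,7/8]$. Observed rewards are independent Bernoulli variables.

At $w=\theta^\star$ we have $t=\ell_{j^\star}=1$, and $\ell_j=3/4$ for $j\ne j^\star$. Hence:

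- $\mathrm{safe}(x^\star)$ has score $1$, and every other safe action has score at most $1/2$.
- $\mathrm{trap}(x^\star)$ has score $1$, and every other trap has score at most $1/2-m/4$.
- Every gamble has score at most $1$, and $\mathrm{gamble}(j^\star,i)$ has score at most $1-(m-1)/32$.

So $\pi^*\equiv\mathrm{safe}(x^\star)$ is optimal. Moreover,

$$
\text{each }\mathrm{trap}(x)\text{ with }c(x)\ne j^\star\text{, and each }\mathrm{gamble}(j^\star,i)\text{, loses at least }\varepsilon m/64\text{ per step.} \tag{3}
$$

### A.3 The Datasets

The labeled dataset contains $n$ copies of $(s,\mathrm{safe}(\pm e_i))$ for every $s$, $i$ and sign. Thus $N_0=2kMn$, and the observed rewards have law $\mathbb P_{x^\star}$.

Let $e_z$ be the last coordinate vector, let $\psi_s=e_s/2+(-1)^s\varepsilon e_z$, and let $\Pi$ be the projection on the $v$ block. Cross terms cancel between the two signs, so the labeled Gram matrix is

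$$
G_0=2kn\sum_s\psi_s\psi_s^\top+2Mn\varepsilon^2\,\Pi .
$$

View $x^\star$ as a vector in the $v$ block. Since $k\ge M$,

$$
\Sigma_s=(\psi_s+\varepsilon x^\star)(\psi_s+\varepsilon x^\star)^\top\preceq2\psi_s\psi_s^\top+2\varepsilon^2\Pi\preceq G_0/(Mn).
$$

This gives $n_0\ge Mn$. Evaluating $G_0\succeq n_0\Sigma_s$ at $x^\star$ gives $n_0\le2Mn$.

Among the features of unsafe pairs, choose a basis $b_1,\dots,b_{d'}$ of their span that maximizes the volume of the spanned parallelepiped. By Cramer's rule, every unsafe feature is a combination of the $b_i$ with coefficients in $[-1,1]$.

Put $U=(R+1)N_0+\varepsilon^{-2}$. The unlabeled dataset contains $R$ copies of the pairs of $\mathcal D_0$. It also contains $\lceil4dU\rceil$ copies of a pair with feature $b_i$, for each $i$. Then $n_1\ge Rn_0$. Since $\varepsilon^{-2}=O(dN_0)$, we also have $N_1=O(d^3RN_0)$.

**Lemma A.2.** *Safe pairs satisfy $\|\phi\|^2_{\Lambda^{-1}}\ge1/U$. Unsafe pairs satisfy $\|\phi\|^2_{\Lambda^{-1}}\le1/(4U)$.*

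*Proof.* Only safe features involve $e_z$, so $e_z^\top\Lambda e_z=1+\varepsilon^2(R+1)N_0=\varepsilon^2U$. For a safe feature, Cauchy–Schwarz gives

$$
\varepsilon^2=\langle\phi,e_z\rangle^2\le\|\phi\|^2_{\Lambda^{-1}}\,\varepsilon^2U .
$$

For an unsafe feature and any $w$,

$$
\langle\phi,w\rangle^2\le d\sum_i\langle b_i,w\rangle^2\le w^\top\Lambda w/(4U).
$$

Taking $w=\Lambda^{-1}\phi$ completes the proof. ∎

### A.4 No Linear Function Prefers Safe Actions Everywhere

Call a state *exposed by $w$* if some unsafe action there has score $q_w$ at least as large as that of every safe action.

**Lemma A.3.** *Every $w\in\mathbb R^d$ exposes at least $M/4$ states.*

*Proof.* Let $x_0$ maximize $\langle x,v\rangle$ over $Y$, and let $j_0=c(x_0)$. Among the indices $j\ne j_0$, let $i_0$ minimize $u_j$, and let $\bar u=(t-u_{j_0})/(m-1)$ be the average of $u_j$.

Call an index $j\ne j_0$ *high* if $u_j-u_{i_0}>8(\bar u-u_{i_0})$. The numbers $u_j-u_{i_0}$ are nonnegative with mean $\bar u-u_{i_0}$. Hence at most $m/8$ indices are high.

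If $j\ne j_0$ is not high, then $u_j+7u_{i_0}\le8\bar u$. The score of $\mathrm{gamble}(j,i_0)$ is then at least

$$
t-\tfrac{m-1}4\,\bar u=\ell_{j_0}. \tag{4}
$$

Now discard three groups of states:

- those with $(-1)^sz>0$, of which there are at most $M/2$;
- the state whose block contains $j_0$;
- those whose blocks contain only high indices, of which there are at most $M/8$.

At least $3M/8-1\ge M/4$ states remain. At any remaining state $s$, every safe score is at most $\langle x_0,v\rangle$.

If $\langle x_0,v\rangle\ge\ell_{j_0}$, then $\mathrm{trap}(x_0)$ is available at $s$ and has score at least $\langle x_0,v\rangle$. Otherwise, choose an index $j\in J_s$ that is not high. By (4), $\mathrm{gamble}(j,i_0)$ has score at least $\ell_{j_0}>\langle x_0,v\rangle$. In both cases $s$ is exposed. ∎

### A.5 Completing the Proof

Let $w$ be as in (2). By Lemma A.2, every safe action has a strictly larger penalty than every unsafe action. Hence $\hat\pi$ plays only unsafe actions at exposed states.

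To each exposed state $s$ we assign a color $j(s)\in J_s$:

- If $M=m$, take the only element of $J_s$.
- Otherwise $\hat\pi$ is deterministic. Take $j(s)=j$ if it plays $\mathrm{gamble}(j,i)$ at $s$, and take $j(s)=\min J_s$ if it plays a trap.

Traps at $s$ have colors outside $J_s$. So if $j^\star=j(s)$, then (3) applies to every action that $\hat\pi$ plays at $s$. Since $s$ is absorbing, $\mathrm{SubOpt}(\hat\pi;s)\ge H\varepsilon m/64$.

The set $G=\{j(s):s\text{ exposed}\}$ always has at least $M/4$ elements. It depends only on the observed rewards and the algorithm's randomness, because all other data are identical across the family. By Lemma A.1,

$$
\frac1m\sum_{j=1}^m\mathbb P_j(j\in G)\ge\frac1m\sum_{j=1}^m\bar{\mathbb P}(j\in G)-\frac1{20m}\ge\frac M{4m}-\frac1{20m}\ge\frac M{5m}.
$$

Therefore some $x^\star\in X$ has $\mathbb P_{x^\star}(c(x^\star)\in G)\ge M/(5m)$.

Finally, $k\ge d/2$ and $Mn\le n_0$ give $\varepsilon m\ge\frac1{23}\min\{1,m\sqrt{d/n_0}\}$. Since $23\cdot64<1500$, the theorem follows. ∎

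## B Proof of Theorem 4.3

We work on the events of Lemmas 4.1 and C.1, which hold together with probability at least $1-2\delta$.

For a policy $\pi$, a set of states $Z$ and a penalty $p\ge0$, define the stopped value

$$
W^{\pi,Z}_{\theta,p}(s)=\mathbb E_\pi\Big[\sum_{t<t_Z}\gamma^t(r_\theta-p)(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad t_Z=\inf\{t\ge0:s_t\in Z\}.
$$

It is affine in $\theta$. Since rewards are nonnegative, $W^{\pi,Z}_{\theta^\star,p}\le V^\pi$.

By Lemma C.1, the run that produces $\hat V^b_\theta$ satisfies the hypothesis of Lemma C.2 with $p_\pm=(b\pm1)\Gamma$, for every $\theta\in\Theta$.

**Step 1: $\theta^\star$ is a near-minimizer.** For $\theta\in\Theta$, Jensen's inequality and the definition of $n_0$ give

$$
|V^{\pi^*}_\theta(s)-V^*(s)|\le H\|\theta-\theta^\star\|_{\Sigma_s}\le H\|\theta-\theta^\star\|_{\Lambda_0}/\sqrt{n_0}\le\Delta_r. \tag{5}
$$

Similarly, $\Lambda\succeq(n_0+n_1)\Sigma_s$ gives

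$$
\mathbb E_{\pi^*}\Big[\sum_t\gamma^t\Gamma(s_t,a_t)\,\Big|\,s_0=s\Big]\le\beta H\sqrt{\operatorname{tr}(\Sigma_s\Lambda^{-1})}\le\Delta_P. \tag{6}
$$

Put $\Delta=\Delta_r+4\Delta_P$. The lower bound of Lemma C.2, with $\pi=\pi^*$ and $Z=\varnothing$, yields $\hat V^3_\theta\ge V^*-\Delta$ for every $\theta\in\Theta$. Its upper bound yields $\hat V^1_{\theta^\star}\le V^*$. Hence

$$
\hat V^1_{\theta^\star}\le V^*\le L+\Delta. \tag{7}
$$

If $\Delta>H$, the theorem is trivial. Otherwise $\rho_T<2H/\sqrt{N_0}\le\Delta\le\rho_0$, so some index $j$ has $\Delta\le\rho_j<2\Delta$. By (7), $\theta^\star\in K_j$.

**Step 2: an affine function.** Let $\hat\pi$ be the returned policy and let $\hat Z=\{s:\hat V^3_{\tilde\theta}(s)=0\}$. Fix $s$ and define

$$
f(\theta)=L(s)-W^{\hat\pi,\hat Z}_{\theta,2\Gamma}(s).
$$

The upper bound of Lemma C.2, with $b=3$, gives $f(\tilde\theta)\le L(s)-\hat V^3_{\tilde\theta}(s)\le0$.

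The lower bound, with $b=1$, gives $f(\theta)\ge L(s)-\hat V^1_\theta(s)$ for all $\theta\in\Theta$. Since $f$ is affine, it follows that $f+\rho_i\ge0$ on each $K_i$.

**Step 3: centering.** The products $\lambda_i\rho_i$ are all equal. Therefore

$$
\lambda_j\big(f(g_j)+\rho_j\big)\le\sum_i\lambda_i\big(f(g_i)+\rho_i\big)=f(\tilde\theta)+\sum_i\lambda_i\rho_i\le(T+1)\lambda_j\rho_j .
$$

Applying Lemma C.3 to $f+\rho_j$ on $K_j$ gives $f(\theta^\star)+\rho_j\le(d+1)(T+1)\rho_j$. Using (7) once more,

$$
V^*(s)-V^{\hat\pi}(s)\le L(s)+\rho_j-W^{\hat\pi,\hat Z}_{\theta^\star,2\Gamma}(s)=f(\theta^\star)+\rho_j\le2(d+1)(T+1)\Delta. \qquad∎
$$

## C Additional Lemmas and Missing Proofs

The first lemma is the uniform concentration argument of Jin et al. (2020, 2021). Let $\mathcal V$ consist of the functions

$$
s\mapsto\mathrm{clip}_{[0,H]}\max_a\{\langle\phi,w\rangle-\|\phi\|_A-\|\phi\|_{A'}\},\qquad\|w\|\le H\sqrt N,\quad0\preceq A,A'\preceq9\beta^2I .
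$$

For labels in $[0,1]$, comparing the ridge objective at $\hat w$ and at $0$ gives $\|\hat w\|\le H\sqrt N$. Also $2\alpha\le3\beta$ for large $c_1$. So $\mathcal V$ contains every PEVI value used in Algorithm 1 and Proposition 4.5.

**Lemma C.1.** *With probability at least $1-\delta$, for all $\|\theta\|\le\sqrt d$, all $V\in\mathcal V$ and all state-action pairs,*

$$
\Big|\phi^\top\Lambda^{-1}\sum_\tau\phi_\tau\big(r_\theta(s_\tau,a_\tau)+\gamma V(s'_\tau)\big)-r_\theta-\gamma PV\Big|\le\Gamma .
$$

*Proof.* We have $r_\theta+\gamma PV=\langle\phi,w_V\rangle$ for a vector with $\|w_V\|\le(1+\gamma H)\sqrt d=H\sqrt d$. Put

$$
\xi(V)=\sum_\tau\phi_\tau\big(V(s'_\tau)-PV(s_\tau,a_\tau)\big).
$$

The expression inside the absolute value equals $\phi^\top\Lambda^{-1}(\gamma\xi(V)-w_V)$. It is therefore enough to show $H\sqrt d+\|\xi(V)\|_{\Lambda^{-1}}\le\beta$.

Two members of $\mathcal V$ differ in sup norm by at most $\|w-\tilde w\|+\|A-\tilde A\|_F^{1/2}+\|A'-\tilde A'\|_F^{1/2}$. Hence $\mathcal V$ has a $(1/N)$-net $\mathcal N$ with $\log|\mathcal N|=O(d^2(\zeta+\log c_1))$.

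For a fixed $V$, the self-normalized inequality (Abbasi-Yadkori et al., 2011, Theorem 1) gives, with probability at least $1-\delta'$,

$$
\|\xi(V)\|^2_{\Lambda^{-1}}\le H^2\big(d\log(1+N)+2\log(1/\delta')\big).
$$

Take $\delta'=\delta/|\mathcal N|$ and a union bound over $\mathcal N$. Replacing $V$ by its nearest net point changes $\|\xi(V)\|_{\Lambda^{-1}}$ by at most $2$. The total is $O(dH\sqrt{\zeta+\log c_1})$, which is at most $\beta$ for large $c_1$. ∎

**Lemma C.2.** *Let $0\le r_\theta\le1$ and $p_\pm\ge0$. Suppose $\hat V=\mathrm{clip}_{[0,H]}\max_a\hat Q$ and*

$$
r_\theta-p_++\gamma P\hat V\le\hat Q\le r_\theta-p_-+\gamma P\hat V .
$$

*Let $\hat\pi$ be greedy for $\hat Q$, and let $\hat Z=\{\hat V=0\}$. Then for all $\pi$ and $Z$,*

$$
W^{\pi,Z}_{\theta,p_+}\le\hat V\le W^{\hat\pi,\hat Z}_{\theta,p_-}.
$$

*Proof.* Let $D=W^{\pi,Z}_{\theta,p_+}-\hat V$. If $s\in Z$ or $\hat V(s)=H$, then $D(s)\le0$. At any other state,

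$$
\hat V(s)\ge\max_a\hat Q(s,a)\ge\mathbb E_{a\sim\pi(\cdot\mid s)}[r_\theta-p_++\gamma P\hat V].
$$

Subtracting this from the Bellman equation of the stopped value gives $D(s)\le\gamma\max D$. Thus $\max D\le0$.

Now let $D=\hat V-W^{\hat\pi,\hat Z}_{\theta,p_-}$, which vanishes on $\hat Z$. Outside $\hat Z$,

$$
\hat V(s)\le\max_a\hat Q(s,a)\le\mathbb E_{a\sim\hat\pi(\cdot\mid s)}[r_\theta-p_-+\gamma P\hat V].
$$

Again $D(s)\le\gamma\max D$, so $\max D\le0$. ∎

**Lemma C.3.** *Let $K\subset\mathbb R^d$ be a nonempty compact convex set with centroid $g$. If $F$ is affine and nonnegative on $K$, then $F\le(d+1)F(g)$ on $K$.*

*Proof.* The Minkowski–Radon theorem (see Bonnesen and Fenchel, 1934) states that $g-(\theta-g)/d\in K$ for every $\theta\in K$. Evaluating $F$ at this point gives $(1+1/d)F(g)-F(\theta)/d\ge0$. ∎

**Proof of Proposition 4.5.** Work on the events of Lemmas 4.1 and C.1. Then $|r_\theta-r|\le2\alpha\|\phi\|_{\Lambda_0^{-1}}$, so Lemma C.2 applies with the parameter $\theta^\star$, $p_-=0$ and $p_+=2p$. Hence

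$$
V^{\hat\pi}\ge\hat V\ge W^{\pi^*,\varnothing}_{\theta^\star,2p},
$$

which is the first inequality. The second follows from (6) and its analogue for $\Lambda_0$. ∎

**Proof of Proposition 4.6.** Assume $\theta^\star\in\Theta$.

(a) We use pessimism over whole policies, as in Zanette et al. (2021) and Xie et al. (2021). Let $\underline V^\pi(s)=\min_{\theta\in\Theta}V^\pi_\theta(s)$. Choose $\hat\pi$ to minimize

$$
\max_{s,\pi'}\big(\underline V^{\pi'}(s)-\underline V^{\pi}(s)\big)
$$

over stationary policies $\pi$. By (5), the objective is at most $\Delta_r$ at $\pi^*$. Hence $V^{\hat\pi}\ge\underline V^{\hat\pi}\ge\underline V^{\pi^*}-\Delta_r\ge V^*-2\Delta_r$.

(b) For the first bound, run Algorithm 1 with $\Gamma=0$ and with exact optimal values in place of $\hat V^b_\theta$. Lemma C.2 holds with $p_\pm=0$, so Appendix B applies with $\Delta_P=0$.

For the second bound, let $x^\pi=\mathbb E_\pi[\sum_t\gamma^t\phi(s_t,a_t)]$, with $s_0$ uniform on the states. These vectors form a polytope, because they are a linear image of the occupancy polytope. Let $\hat x$ maximize $\min_{\theta\in\Theta}\langle x,\theta\rangle$ over this polytope. By (5), $\langle x^{\pi^*}-\hat x,\theta^\star\rangle\le\Delta_r$.

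Draw a random vertex with mean $\hat x$. Choose $\tilde\theta$ so that this vertex uniquely maximizes $\langle\cdot,\tilde\theta\rangle$. Every optimal policy for $r_{\tilde\theta}$ has this vertex as its vector $x^\pi$. The suboptimality averaged over states is therefore the same for all such policies. It is nonnegative and has expectation at most $\Delta_r$. By Markov's inequality, $\max_s\mathrm{SubOpt}\le M\Delta_r/\delta$ with probability at least $1-\delta$.

The learner uses whichever construction has the smaller factor. ∎

## D Discussion on the Lower Bound

**The stricter normalization.** Hu et al. assume $\sum_{s'}\|\mu(s')\|\le\sqrt d$. Our family satisfies this when $M\le\sqrt d/2$.

For larger $M$, send every transition to state $1$ by setting $\mu(1)=2\sum_se_s$ and $\mu(s')=0$ otherwise. Then $\sum_{s'}\|\mu(s')\|=2\sqrt M\le\sqrt d$. Each new $\Sigma_s$ is a convex combination of the old ones, so the bounds on $n_0$ and $n_1$ still hold. Actions do not affect transitions, so $\mathrm{SubOpt}(\hat\pi;s)$ is at least the one-step loss at $s$.

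Theorem 4.2 thus holds under the stricter convention with the factor $H$ removed. This still contradicts (1) for each fixed $\gamma$ and large $d$.

**Unique optimal policies.** Ties among optimal actions are not essential. Fix $\beta>0$ and restrict labels to $[0,1]$, so that $\|w\|\le H\sqrt N$. Subtract $\kappa t$ from every unsafe score, where $0<\kappa\le1$, and build $\mathcal D_1$ from the new features.

Then $\pi^*$ is the unique optimal policy, while (3), Lemma A.2 and the bound on $N$ remain valid. Each $\langle\phi,w\rangle$ changes by at most $\varepsilon\kappa H\sqrt N$. For small $\kappa$ this is less than the penalty gap $\beta/(2\sqrt U)$, so Section A.5 applies as before.

**Exact planners.** The optimal $Q$-function for a linear reward has the form $\langle\phi,w\rangle$. Suppose an exact planner breaks ties by a fixed order that lists the safe actions last. By Lemma A.3, it plays unsafe actions at $M/4$ or more exposed states, and Section A.5 applies.

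**Performance without sharing.** Apply Proposition 4.5 with $\mathcal D_1=\varnothing$. The penalty is then the ordinary PEVI penalty with coefficient $\beta+2\alpha$. In the family of Appendix A, $\Sigma_s$ is the outer product of the optimal feature at $s$ with itself. That feature therefore satisfies $\|\phi\|^2_{\Lambda_0^{-1}}\le1/n_0$. The suboptimality is at most $2(\beta+2\alpha)H/\sqrt{n_0}=\tilde O(H^2d/\sqrt{n_0})$, as claimed in Section 4.2.
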